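# An Exponential Gap Between Bounded-Order Kernel Tests and Learned Representations for Conditional Independence in Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel tests of conditional independence (CI) are thought to adapt poorly to low-dimensional structure, and learned representations have been proposed as the remedy. We prove that the gain can be exponential. Let $X,Y\in[-1,1]$ and let $Z$ have any law on the unit ball of $\mathbb R^D$. Suppose that both regressions on $Z$ are single-index functions with index norm at most one, whose unknown links have slope in $[1/4,1]$ and $\beta$ derivatives bounded by one. We test CI against an expected conditional covariance of size $\epsilon$. A test that learns one direction per response, in a single pass, is valid in finite samples and needs $\Theta(\epsilon^{-2})$ observations in every dimension. We compare it with all tests built from boundedly many statistics of bounded order in the responses, allowing arbitrary dependence on $Z$ and calibration by resampling. This class contains the standard kernel CI tests with any fixed kernels. Its best member needs $\exp\big(\Theta(D\log(1+\epsilon^{-1/(2\beta)}/D))\big)$ observations. For $D\ge\log n$, the smallest detectable signals are therefore of order $n^{-1/2}$ and $(\log n)^{-2\beta}$, respectively.

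## 1 Introduction

In conditional independence (CI) testing, we observe $n$ independent copies of a triple $(X,Y,Z)$ and must choose between

$$\mathcal H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{and}\qquad \mathcal H_1: X\not\perp\!\!\!\perp Y\mid Z .$$

For continuous $Z$, a test that is valid under every null law has no nontrivial power (Shah & Peters, 2020). Some model is therefore needed. A common one says that $Z$ is high-dimensional but acts through a few unknown features. For example, a treatment and an outcome may each depend on a patient's record through a single risk score.

Many CI tests fix their description of $Z$ before looking at the responses $X$ and $Y$. Examples are **KCIT** (Zhang et al., 2011), **RCIT** (Strobl et al., 2019), the generalised covariance measure (**GCM**) with kernel regressions (Shah & Peters, 2020), and local permutation tests (Kim et al., 2022).

**From kernels to learned representations.** Fröhlich et al. (2025) ask whether representation learning can overcome the limited adaptivity and scalability of kernel tests. Their method, **SpectralCIT**, learns features of the partial covariance operator and performs well on benchmarks, several of which are single-index models. Its guarantees are conditional on the quality of those features. They leave open whether a better kernel, statistic or calibration could do as well without learning.

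Lower bounds for kernel *regression* do not answer this question. A test need not estimate a regression, and testing is often easier than estimation. We answer it for monotone single-index models by proving a lower bound on the tests themselves.

**Contributions.** In the model of Section 2, we prove the following.

**i.** A one-pass test with a learned representation is valid at every sample size. It detects expected conditional covariances of the optimal order $n^{-1/2}$, whatever the dimension and law of $Z$ (Theorem 4.1).

**ii.** A null sample and a dependent sample can be coupled so that any given statistic of bounded order takes nearly the same value on both, unless $n$ is exponentially large in a parameter $H$ defined below (Theorem 4.2). This bounds the actual power of the resulting tests (Corollary 4.3).

**iii.** We determine the sample complexity of bounded-order tests, up to constants in the exponent, for every dimension and every small $\epsilon$ (Theorem 4.4). For $\beta=1$ and $D\ge\epsilon^{-1/2}$, it is $\exp(\Theta(\epsilon^{-1/2}))$, against $\Theta(\epsilon^{-2})$ with learning.

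**Paper organization.** Section 2 defines the model and the class of tests. Section 3 gives the learning algorithm, Section 4 states the results, and Section 5 discusses earlier work. The proofs are in the appendix.

## 2 Background

**Data spaces.** The responses satisfy $X,Y\in[-1,1]$, and $Z\in\mathbb R^D$ satisfies $\|Z\|\le1$. We write $f(z)=\mathbb E[X\mid Z=z]$ and $g(z)=\mathbb E[Y\mid Z=z]$.

**Single-index model.** Fix an integer $\beta\ge1$. A *link* is a function $\sigma\in C^\beta([-1,1])$ with $\sigma'\ge1/4$ and $|\sigma^{(j)}|\le1$ for $0\le j\le\beta$. The model $\mathcal M_{\beta,D}$ consists of all laws for which

$$f(z)=\sigma_X(\langle w_X,z\rangle),\qquad g(z)=\sigma_Y(\langle w_Y,z\rangle),$$

for some links $\sigma_X,\sigma_Y$ and some vectors with $\|w_X\|,\|w_Y\|\le1$. The law of $Z$ is unrestricted.

**Covariance operators.** Let $\ddot Y=(Y,Z)$. The partial covariance operator satisfies $\langle u,\Sigma_{X\ddot Y\cdot Z}v\rangle=\mathbb E\,\mathrm{Cov}(u(X),v(\ddot Y)\mid Z)$. For a weight $\psi:\mathbb R^D\to[-1,1]$, put

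$$\theta_\psi=\mathbb E[\psi(Z)\,\mathrm{Cov}(X,Y\mid Z)],\qquad \theta=\theta_1 .$$

These vanish under $\mathcal H_0$, and $|\theta_\psi|\le\|\Sigma_{X\ddot Y\cdot Z}\|_{\rm HS}$. We measure the signal by $|\theta|$. Our lower bounds therefore also apply to alternatives separated in Hilbert–Schmidt norm.

**Statistical hypothesis testing.** A p-value $p$ is *valid* if $\mathbb P(p\le\alpha)\le\alpha$ for all $\alpha$ and all conditionally independent laws in $\mathcal M_{\beta,D}$. A level-$\alpha$ test is the special case that reports $p=\alpha$ on rejection and $p=1$ otherwise.

Let $N(\epsilon,D)$ be the least $n$ for which some valid p-value has $\mathbb P(p\le0.05)\ge0.95$ under every law in $\mathcal M_{\beta,D}$ with $|\theta|\ge\epsilon$. The p-value may depend on $\epsilon$, $\beta$ and $D$.

**Tests of bounded order.** The kernel statistics above combine only a few responses at a time. This is the only property that we use.

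**Definition 2.1.** A statistic has *order $k$* if it is a finite sum of terms, each depending on at most $k$ of the $2n$ responses $X_1,Y_1,\dots,X_n,Y_n$. Each term may depend in any measurable way on $Z_1,\dots,Z_n$ and on an independent random seed.

A p-value has *type $(k,J)$* if

$$p=\mathbb E_\xi\,\Psi(\operatorname{sgn}T_1,\dots,\operatorname{sgn}T_J),$$

where the $T_j$ have order $k$. Here $\Psi\in[0,1]$ may also depend on the $Z_i$ and the seed, and $\mathbb E_\xi$ averages over a part $\xi$ of the seed, possibly empty.

We define $N_{k,J}(\epsilon,D)$ like $N(\epsilon,D)$, using only p-values of type $(k,J)$. The following tests are covered.

- **GCM with linear smoothers.** The mean residual product $S$ has order 2, and its variance estimate $\hat\sigma^2$ has order 4. The p-value is $\mathbb P_\xi(\xi^2\hat\sigma^2-nS^2\ge0)$ with $\xi$ standard normal, so it has type $(4,1)$.
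- **KCIT, RCIT, and SpectralCIT with features fixed in advance.** These statistics have order 4. Calibration by a chi-squared or weighted chi-squared law, a wild bootstrap, or permutations gives type $(4,1)$. The number of resamples is irrelevant, since $\xi$ indexes them.
- **Higher-order methods.** Local permutation tests based on U-statistics have bounded order. So do fixed-order influence function statistics (Robins et al., 2008) with linear smoothers as pilots.
- **Cross-validation.** Choosing the kernel and ridge parameter of each regression among $G$ candidates, by squared-error cross-validation, gives type $(4,3G^2)$ in the first two examples.

The kernels may be built from the $Z_i$ in any way. Every representation pretrained on $Z$ alone is therefore allowed.

## 3 Learning a One-Dimensional Representation

The features must be tied to the regressions. The validity theorem of Fröhlich et al. (2025) assumes only that they are sub-Gaussian and asymptotically white, and these two properties cannot suffice by themselves. Let $Z$ be uniform on $\{\pm1\}^3$, and let $X,Y$ be conditionally independent signs with mean $Z^{(1)}/2$. The features $u=X$, $v=Y$ and $w=(Z^{(2)},Z^{(3)})$ are exactly white, yet their statistic grows like $n/16$.

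We learn the index and the link together by defensive forecasting (Vovk et al., 2005). For $p\in[-1,1]$, let $\iota_p=\mathbf 1_{[0,p]}$ if $p\ge0$ and $\iota_p=-\mathbf 1_{[p,0]}$ otherwise. Define

$$\Phi(z,p)=(z,\,1,\,\iota_p)\in\mathbb R^D\oplus\mathbb R\oplus L^2[-1,1].$$

**Algorithm 1 (one-pass index learning).** Set $W_0=0$. For $i=1,\dots,n$:

1. Let $\rho(p)=\langle W_{i-1},\Phi(Z_i,p)\rangle$.
2. If $\rho(1)\ge0$, set $\hat f_i=1$. Otherwise, if $\rho(-1)\le0$, set $\hat f_i=-1$. Otherwise let $\hat f_i$ be a zero of $\rho$.
3. Update $W_i=W_{i-1}+(X_i-\hat f_i)\,\Phi(Z_i,\hat f_i)$.

Running the algorithm on the $Y_i$ gives predictions $\hat g_i$.

**The learned representation.** With $r_j=X_j-\hat f_j$, we have

$$\rho(p)=\Big\langle\sum_{j<i}r_jZ_j,\;Z_i\Big\rangle+\sum_{j<i}r_j\big(1+\langle\iota_{\hat f_j},\iota_p\rangle\big).$$

Each prediction thus sees $Z_i$ through one learned direction.

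**Computational cost.** The second sum is continuous and piecewise linear in $p$, with knots at $0$ and the $\hat f_j$. A balanced tree holding partial sums of $r_j$ and $r_j\hat f_j$ evaluates it in $O(\log n)$ operations. Bisection over the knots, followed by linear interpolation, finds a zero. The total cost is $O(nD+n\log^2n)$ arithmetic operations.

## 4 CI Testing with Learned and Fixed Representations

**Testing with learned features.** We use the covariance statistic

$$\hat\theta_\psi=\frac1n\sum_{i=1}^n\psi(Z_i)(X_i-\hat f_i)(Y_i-\hat g_i).$$

**Theorem 4.1 (Validity and power with learning).** *For every law in $\mathcal M_{\beta,D}$, every fixed weight $\psi$, every $n$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$|\hat\theta_\psi-\theta_\psi|\le t_{n,\alpha}:=\frac{25+16\sqrt{2\log(4/\alpha)}}{\sqrt n}.$$

*The test that rejects when $|\hat\theta_\psi|>t_{n,\alpha}$ therefore has level $\alpha$. Its power is at least $1-\alpha$ whenever $|\theta_\psi|>2t_{n,\alpha}$.*

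**Testing with fixed features.** Put

$$m=\epsilon^{-1/(2\beta)},\qquad H=D\log(1+m/D).$$

Note that $\log(1+m)\le H\le m$. The next theorem is our central result.

**Theorem 4.2 (Coupling).** *Let $m\ge80$. There are an integer $B\ge H/160$ and laws $P^0_s,P^1_s\in\mathcal M_{\beta,D}$, indexed by $s\in\{\pm1\}^B$, as follows. All have binary responses and the same law of $Z$. Each $P^0_s$ satisfies $\mathcal H_0$. Under each $P^1_s$, both regressions are linear and $\mathrm{Cov}(X,Y\mid Z)=\epsilon$.*

*For every $n$ and uniformly random $s$, samples $\mathcal D^0\sim(P^0_s)^{\otimes n}$ and $\mathcal D^1\sim(P^1_s)^{\otimes n}$ can be coupled so that the following hold for every statistic $T$ of order $k$, evaluated with a common seed.*

*(a) With constants $c_k,C_k>0$ depending only on $k$,*

$$\mathbb P\Big(|T(\mathcal D^0)-T(\mathcal D^1)|>\eta\,|T(\mathcal D^1)|\Big)\le\eta,\qquad \eta=C_k\Big(\frac{\log(n+B)}{B}\Big)^{c_k}.$$

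*(b) If $T(\mathcal D^1)$ has finite variance, then*

$$\big(\mathbb E\,T(\mathcal D^0)-\mathbb E\,T(\mathcal D^1)\big)^2\le(n+B)^k\,2^{-B}\,\mathrm{Var}\,T(\mathcal D^1).$$

Part (a) needs no moment, symmetry or normalization assumption on $T$. Because the error is relative, it preserves signs. In particular, it preserves the comparison of a statistic with a critical value or with a resampled copy.

**Corollary 4.3 (Power of bounded-order tests).** *Let $m\ge80$. For every p-value of type $(k,J)$ and every $\alpha$,*

$$\min_s\mathbb P_{P^1_s}(p\le\alpha)\le\max_s\mathbb P_{P^0_s}\big(p\le\alpha+\sqrt{J\eta}\big)+\sqrt{J\eta}.$$

*If $p$ is valid, its power against some $P^1_s$ is at most $\alpha+2\sqrt{J\eta}$.*

The corollary holds even if the tester knows the law of $Z$. The undetected alternatives are as simple as possible, so the loss of power is the price of validity.

**Theorem 4.4 (Sample complexity).** *Fix $\beta\ge1$, $k\ge2$ and $J\ge1$. There are $c,C,\epsilon_0>0$, depending only on $(\beta,k,J)$, such that for all $D\ge1$ and $\epsilon\le\epsilon_0$,*

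$$\epsilon^{-2}\le N(\epsilon,D)\le C\epsilon^{-2},\qquad e^{cH}\le N_{k,J}(\epsilon,D)\le e^{CH}.$$

**Consequences.** For fixed $D$ and $\epsilon\to0$, bounded-order tests need $\epsilon^{-\Theta(D)}$ observations, although each regression is one-dimensional. For $D\ge\log n$, their smallest detectable signal has order $(\log n)^{-2\beta}$. The upper bound is attained at order 2, so a larger fixed order can improve only the constant in the exponent.

Tuning over moderately large grids does not remove the gap. Suppose that $J$ is polylogarithmic in $n$ and that $D$ exceeds a large enough power of $\log n$. Corollary 4.3 then still rules out detecting signals below some negative power of $\log n$.

Part (b) gives a weaker conclusion for growing order. Take $\beta=1$, $\epsilon\asymp n^{-1/2}$ and $D\ge n^{1/4}$. Every statistic of order at most $c\,n^{1/4}/\log n$ then has an exponentially small standardized mean shift between the two mixtures.

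**The role of conditioning.** Consider instead testing $X\perp\!\!\!\perp Z$ against $\mathrm{Var}\,f(Z)\ge\epsilon$ in the same model. The link is increasing and 1-Lipschitz, so

$$\|\mathrm{Cov}(X,Z)\|\ge\mathrm{Cov}\big(f(Z),\langle w_X,Z\rangle\big)\ge\mathrm{Var}\,f(Z).$$

The squared norm of the sample covariance has order 2 and solves this problem with $O(\epsilon^{-2})$ observations. A fixed kernel thus detects these regressions cheaply, while adjusting for them costs $e^{\Theta(H)}$ observations.

## 5 Related Work

**Limits of CI tests.** The impossibility results of Shah & Peters (2020) and Sutherland (2026), and the minimax bounds of Neykov et al. (2021), apply to all tests. They cannot separate one family of methods from another. He et al. (2025) trace the false rejections of KCIT and GCM to errors in the estimated conditional mean embeddings. Corollary 4.3 shows that, in our model, no bounded-order correction can remove these errors and keep its power.

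**Fixed and learned features.** Separations for prediction are well established (Yehudai & Shamir, 2019; Kamath et al., 2020; Barzilai, 2026). In our hard instance, an easy component reveals the index of a hard one. This idea appears in the masked parity problem of Kasiviswanathan et al. (2011). Our order-2 test uses the polynomial kernel approximation of Shalev-Shwartz et al. (2011). We know of no earlier exponential separation for CI testing.

**Low-degree tests.** Most low-degree lower bounds control means and variances, as Theorem 4.2(b) does. See Skeja et al. (2026) for problems with a planted structure under both hypotheses. Bounds on the actual error of polynomial tests are known against a Gaussian or product null (Kane, 2011; Diakonikolas et al., 2025; Hsieh et al., 2026). In our problem, the index is recoverable under both hypotheses, and the dependence on $Z$ is unrestricted.

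We borrow a strategy from work on polynomial threshold functions (Kabanets et al., 2017; Kelley & Meka, 2022): restrict a polynomial until it is concentrated, and then use only its low moments. Lemmas B.1 and B.2 are versions of restriction results known, with better exponents, on the uniform cube (Kane, 2014; Kabanets et al., 2017). We give short proofs because our coordinates are not uniform.

**Single-index learning.** Theorem 4.1 combines known ideas: the GCM, defensive forecasting, and the inverse-link inequality of Kalai & Sastry (2009) and Kakade et al. (2011). Hu et al. (2025) obtain a comparable $\epsilon^{-2}$ sample size for prediction with bi-Lipschitz links.

## 6 Conclusions

In monotone single-index models, learning one direction per response gives a CI test that is valid, fast and rate-optimal. In high dimension, every bounded-order test needs exponentially more data, whichever kernels and resampling scheme it uses.

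**Limitations.** The constants in Theorem 4.2(a) deteriorate quickly with $k$, so the result is asymptotic in nature. For rapidly growing order we prove only the moment bound (b). Kernels tuned on the responses by continuous optimization fall outside Definition 2.1. The learned test has a conservative threshold, and its power guarantee concerns $\theta_\psi$ for a given weight rather than the full Hilbert–Schmidt norm. We do not analyze the training algorithm of SpectralCIT.

## References

- Barzilai (2026). A distribution-free separation between learned and fixed features. arXiv:2610.25335.
- DeVore & Lorentz (1993). *Constructive Approximation*. Springer.
- Diakonikolas, Kane, Liu & Pittas (2025). PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398.
- Erdős (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*
- Fröhlich, Kostić, Lounici, Perazzo, Tiezzi & Pontil (2025). Toward scalable and valid conditional independence testing with spectral representations. arXiv:2512.19510.
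- He, Pogodin, Li, Deka, Gretton & Sutherland (2025). On the hardness of conditional independence testing in practice. arXiv:2512.14000.
- Hsieh, Kane, Kothari, Li, Mohanty & Tiegel (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.
- Hu, Tian & Yang (2025). Omnipredicting single-index models with multi-index models. *STOC*.
- Kabanets, Kane & Lu (2017). A polynomial restriction lemma with applications. *STOC*.
- Kakade, Kalai, Kanade & Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.
- Kalai & Sastry (2009). The Isotron algorithm: high-dimensional isotonic regression. *COLT*.
- Kamath, Montasser & Srebro (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*.
- Kane (2011). $k$-independent Gaussians fool polynomial threshold functions. *CCC*.
- Kane (2014). The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity*.
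- Kasiviswanathan, Lee, Nissim, Raskhodnikova & Smith (2011). What can we learn privately? *SIAM J. Comput.*
- Kelley & Meka (2022). Random restrictions and PRGs for PTFs in Gaussian space. *CCC*.
- Kim, Neykov, Balakrishnan & Wasserman (2022). Local permutation tests for conditional independence. *Ann. Statist.*
- Neykov, Balakrishnan & Wasserman (2021). Minimax optimal conditional independence testing. *Ann. Statist.*
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Robins, Li, Tchetgen Tchetgen & van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Shah & Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*
- Shalev-Shwartz, Shamir & Sridharan (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*
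- Skeja, Gutiérrez Espinoza, Skerman & Wein (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
- Strobl, Zhang & Visweswaran (2019). Approximate kernel-based conditional independence tests for fast non-parametric causal discovery. *J. Causal Inference*.
- Sutherland (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
- Vovk, Takemura & Shafer (2005). Defensive forecasting. *AISTATS*.
- Yehudai & Shamir (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.
- Zhang, Peters, Janzing & Schölkopf (2011). Kernel-based conditional independence test and application in causal discovery. *UAI*.

## Appendix A. Analysis of the Learning Algorithm

**Proof of Theorem 4.1.** Write $f_i=f(Z_i)$, $g_i=g(Z_i)$ and $\Phi_i=\Phi(Z_i,\hat f_i)$. Each case of step 2 gives $(X_i-\hat f_i)\langle W_{i-1},\Phi_i\rangle\le0$. Since $\|\Phi_i\|^2\le3$ and $|X_i-\hat f_i|\le2$, it follows that $\|W_n\|^2\le12n$.

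Extend $\sigma_X$ to $\mathbb R$ with slope one, and let $\tau$ be its inverse restricted to $[-1,1]$. Then $1\le\tau'\le4$ almost everywhere, and $|\tau(0)|\le4|\sigma_X(0)|\le4$. The vector $G=(w_X,-\tau(0),-\tau')$ satisfies $\|G\|^2\le1+16+32=49$ and

$$\langle G,\Phi_i\rangle=\tau(f_i)-\tau(\hat f_i)\in[-8,8].$$

Because $\tau'\ge1$,

$$\sum_i(f_i-\hat f_i)^2\le\sum_i(f_i-\hat f_i)\langle G,\Phi_i\rangle=\langle G,W_n\rangle-\sum_i(X_i-f_i)\langle G,\Phi_i\rangle .$$

The first term is at most $7\sqrt{12n}\le25\sqrt n$. The second is a martingale whose increments lie in predictable intervals of length at most 16, where $Z_i$ is revealed before $X_i$. Put $u=8\sqrt{2n\log(4/\alpha)}$. By the Azuma–Hoeffding inequality, with probability at least $1-\alpha/4$,

$$\sum_i(f_i-\hat f_i)^2\le25\sqrt n+u. \tag{1}$$

The same bound holds for $g$.

Given the first $i-1$ observations, the variable

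$$\psi(Z_i)\big[(X_i-\hat f_i)(Y_i-\hat g_i)-(f_i-\hat f_i)(g_i-\hat g_i)\big]$$

lies in $[-8,8]$ and has mean $\theta_\psi$. With probability at least $1-\alpha/2$, the sum of these variables is therefore within $u$ of $n\theta_\psi$. Combining this with (1) and the Cauchy–Schwarz inequality gives $n|\hat\theta_\psi-\theta_\psi|\le25\sqrt n+2u$. ∎

## Appendix B. Proofs of the Lower Bounds

Throughout, $C_k$ denotes a constant depending only on $k$, which may change from line to line.

### B.1 Background on low-degree functions

Let $x$ have finitely many independent coordinates, each with finite support and with all atoms of mass at least $1/5$. A function has *degree $k$* if it is a sum of functions of at most $k$ coordinates each. We use three standard facts. For the first two, see O'Donnell (2014, Chapters 8 and 10).

- **Hoeffding decomposition.** Every function $F$ is uniquely an orthogonal sum $\sum_SF_S$, where $F_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The projection of $F$ onto the functions of degree $r$ is $F^{\le r}=\sum_{|S|\le r}F_S$.
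- **Hypercontractivity.** If $F$ has degree $k$, then
$$\mathbb EF^4\le45^k(\mathbb EF^2)^2. \tag{2}$$
- **Sperner's theorem.** An antichain in $\{0,1\}^r$ has uniform measure at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le r^{-1/2}$.

Let $R$ contain each coordinate independently with probability $\delta$. Let $y$ be obtained from $x$ by resampling the coordinates in $R$. Put $\lambda_k=1/(8^kk!)$.

### B.2 Technical results

**Lemma B.1.** *If $T$ has degree $k$, then for all $\delta,\eta\in(0,1]$,*

$$\mathbb P\big(|T(y)-T(x)|>\eta|T(x)|\big)\le C_k\,\delta^{\lambda_k}/\eta .$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. We may assume $\delta\le1/4$. Let $M=\lceil\delta^{-\lambda_{k-1}/(4k)}\rceil$, so that $M\delta\le2\delta^{3/4}\le1$.

Assign the coordinates independently to disjoint blocks $R_1,\dots,R_M$, with probability $\delta$ for each block, and to no block otherwise. Let $x'$ be an independent copy of $x$. For $A\subseteq[M]$, let $x^A$ equal $x'$ on the blocks in $A$ and $x$ elsewhere. Define

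$$F(A)=T(x^A),\qquad\Delta_j(A)=F(A\cup\{j\})-F(A)\quad(j\notin A),\qquad d_j=|\Delta_j(\emptyset)| .$$

*Step 1: the increments are nearly constant.* Condition on $R_j$ and on the values of $x,x'$ on $R_j$. The terms of $T$ that do not involve $R_j$ cancel in $\Delta_j$. Hence $\Delta_j(A)$ is a fixed function of degree $k-1$, evaluated at the remaining coordinates of $x^A$. For $|A|\le k-1$, these coordinates are those of $x$ resampled at rate $|A|\delta/(1-\delta)\le2k\delta$.

Apply the induction hypothesis and a union bound over at most $M^k$ pairs $(j,A)$ with $A\neq\emptyset$. Except with probability $C_kM^{2k}\delta^{\lambda_{k-1}}\le C_k\delta^{\lambda_{k-1}/2}$,

$$|\Delta_j(A)-\Delta_j(\emptyset)|\le\tfrac12(2M)^{1-k}d_j\qquad\text{for all }j\notin A,\ |A|\le k-1. \tag{3}$$

Now fix $x,x'$ and the blocks so that (3) holds. The map $A\mapsto\Delta_j(A)-\Delta_j(\emptyset)$ is a multilinear polynomial of degree at most $k-1$ in the membership indicators of $A$. It has no constant term and at most $M^{k-1}$ monomials. By Möbius inversion, each coefficient is a signed sum of at most $2^{k-1}$ of the values bounded in (3). Therefore

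$$|\Delta_j(A)-\Delta_j(\emptyset)|\le d_j/2\qquad\text{for all }A\text{ and }j\notin A. \tag{4}$$

*Step 2: anticoncentration.* This step follows the antichain argument of Erdős (1945). Draw $A\subseteq[M]$ and $j\in[M]$ uniformly and independently. Unconditionally, the pair $(x^A,x^{A\triangle\{j\}})$ has the law of $(x,y)$.

Under (4), the event $|F(A\triangle\{j\})-F(A)|>\eta|F(A)|$ forces $d_j>0$ and $|F(A)|<3d_j/(2\eta)$. Fix $j$ with $d_j>0$. Let $r_j$ be the number of indices $l$ with $d_l\ge d_j$, and condition on the membership in $A$ of all other indices.

By (4), the $r_j$ free indicators can be oriented so that raising any one of them increases $F$ by at least $d_j/2$. The preimage under $F$ of a half-open interval of length $d_j/2$ is then an antichain. At most $7/\eta$ such intervals cover $(-3d_j/(2\eta),\,3d_j/(2\eta))$. The event thus has probability at most $7/(\eta\sqrt{r_j})$.

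Sorting the $d_j$ shows that $\sum_jr_j^{-1/2}\le\sum_{r\le M}r^{-1/2}\le2\sqrt M$. The total probability is therefore at most

$$\frac{14}{\eta\sqrt M}+C_k\delta^{\lambda_{k-1}/2}\le C_k\,\delta^{\lambda_k}/\eta .\qquad∎$$

**Lemma B.2.** *Let $T$ have degree $k$. Let $\mu$ and $\varsigma^2$ be its conditional mean and variance given $R$ and the coordinates of $x$ outside $R$. For $\gamma\in(0,1]$,*

$$\mathbb P(\varsigma>\gamma|\mu|)\le C_k\,\delta^{\lambda_k}/\gamma .$$

*Proof.* Condition as in the statement and suppose that $\varsigma>\gamma|\mu|$. The difference $T(y)-T(x)$ has degree $k$ in the two independent copies of the free coordinates, and its second moment is $2\varsigma^2$. Put $q=45^{-k}/8$.

By (2) and the Paley–Zygmund inequality, $|T(y)-T(x)|>\varsigma$ with probability at least $2q$. By Chebyshev's inequality, with probability at least $1-q$,

$$|T(x)|\le|\mu|+\varsigma/\sqrt q\le2\varsigma/(\gamma\sqrt q).$$

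So $|T(y)-T(x)|>\frac12\gamma\sqrt q\,|T(x)|$ with conditional probability at least $q$. Take expectations and apply Lemma B.1. ∎

### B.3 Construction of the two families

**Parameters.** Set

$$d=\min\{D,\lfloor m/80\rfloor\},\quad L=\Big\lfloor\log_2\frac m{40d}\Big\rfloor\ge1,\quad B=dL,\quad\omega=\pi2^{L+1}d,\quad a=\sqrt{2\epsilon}.$$

Since $d2^L\le m/40$ and $a=\sqrt2\,m^{-\beta}$, we have $\omega\le m/6$ and $B\le m/40$. Hence

$$a\omega^j\le\tfrac14\quad(1\le j\le\beta),\qquad5a\le\frac1{5B}. \tag{5}$$

If $d=D$, then $m/D\le80\cdot2^L$, so $H\le6B$. Otherwise $B\ge d\ge m/160\ge H/160$.

**Design and indices.** Let $U$ be uniform on $[-1,1]^d$, and let $Z=(U/\sqrt d,0)\in\mathbb R^D$. For $s=(s_{jl})\in\{\pm1\}^B$, with $1\le j\le d$ and $0\le l<L$, define

$$\kappa_j(s)=2^L+\sum_{l<L}2^ls_{jl},\qquad w_s=\Big(\frac{\kappa(s)}{2^{L+1}\sqrt d},\,0\Big).$$

The map $s\mapsto\kappa(s)$ is injective. Its entries are odd integers in $[1,2^{L+1})$, so $\|w_s\|\le1$. Write

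$$t_s=\langle w_s,Z\rangle,\qquad\varphi_s=\omega t_s=\pi\langle\kappa(s),U\rangle .$$

**The laws.** The responses are signs.

- Under $P^0_s$, they are independent given $Z$, each with mean $t_s/2+a\cos\varphi_s$.
- Under $P^1_s$, each has conditional mean $t_s/2$, and their conditional covariance is $a^2/2=\epsilon$.

By (5), both $t/2+a\cos\omega t$ and $t/2$ are links. Both laws therefore lie in $\mathcal M_{\beta,D}$.

**A common sampler.** For fixed $Z$, we have $t_s=b_0+\sum_{j,l}b_{jl}s_{jl}$ with $|b_0|+\sum_{j,l}|b_{jl}|\le1$. A *linear draw* returns $\operatorname{sgn}(b_{jl})s_{jl}$ with probability $|b_{jl}|$, returns $\operatorname{sgn}(b_0)$ with probability $|b_0|$, and returns a fair sign otherwise. Its mean is $t_s$, and it reads at most one bit of $s$.

Attach a pair $V_i\in\{\pm1\}^2$ to observation $i$. According to a fair coin, let $X_i$ be either a linear draw or the first entry of $V_i$. With independent randomness, let $Y_i$ be either a linear draw or the second entry.

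If $V_i$ has law $\nu(v)=\frac14(1+2a^2v_1v_2)$, then both means are $t_s/2$ and $\mathbb E[X_iY_i\mid Z_i]=t_s^2/4+a^2/2$. This gives $P^1_s$.

We obtain $P^0_s$ if $V_i$ instead has conditional law

$$\tfrac14(1+2av_1\cos\varphi_s)(1+2av_2\cos\varphi_s)=\big(1+h_s(Z_i,v)\big)\nu(v),$$

where

$$h_s(Z,v)=\frac{2a(v_1+v_2)\cos\varphi_s+2a^2v_1v_2\cos2\varphi_s}{1+2a^2v_1v_2}.$$

The atoms of $\nu$ exceed $1/5$. The function $h_s$ has $\nu$-mean zero, and $|h_s|\le5a$.

For integer vectors $p\ne\pm q$, the functions $\cos\pi\langle p,U\rangle$ and $\cos\pi\langle q,U\rangle$ are orthogonal. If $s\ne s'$, then $\kappa(s)$ and $\kappa(s')$ are distinct and have positive odd entries. The orthogonality thus applies to every $p\in\{\kappa(s),2\kappa(s)\}$ and $q\in\{\kappa(s'),2\kappa(s')\}$. Hence

$$\mathbb E_Z\big\langle h_s(Z,\cdot),h_{s'}(Z,\cdot)\big\rangle_{L^2(\nu)}=0\qquad(s\ne s'). \tag{6}$$

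**The coupling.** Fix $\delta\in[5a,1]$. Let $\mathcal G$ be generated by the $Z_i$, the coins and random choices of the sampler, and the seed. Independently of $\mathcal G$, draw

$$x^1=(s,V^1_1,\dots,V^1_n)\sim Q:=\mathrm{Unif}\{\pm1\}^B\otimes\nu^{\otimes n}.$$

Also draw an independent set $R$ that contains each of these $B+n$ coordinates with probability $\delta$. Let $R_{\rm bit}$ and $R_{\rm obs}$ be the bits and the observations that it selects.

Define $x^0=(s,V^0_1,\dots,V^0_n)$ as follows. For $i\notin R_{\rm obs}$, put $V^0_i=V^1_i$. For $i\in R_{\rm obs}$, draw $V^0_i$ independently from the probability law $(1+h_s(Z_i,\cdot)/\delta)\nu$.

Given $s$ and $\mathcal G$, the $V^0_i$ are independent with laws $(1+h_s(Z_i,\cdot))\nu$. Feeding $x^0$ and $x^1$ to the sampler therefore gives samples $\mathcal D^0$ and $\mathcal D^1$ with the required laws.

Given $\mathcal G$, each response depends on at most one coordinate of $x$. A statistic of order $k$ thus becomes a function $T(x)$ of degree $k$, and it is the same function for both samples.

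Let $\mathcal F$ be generated by $\mathcal G$, by $R$, and by the coordinates outside $R$, on which $x^0$ and $x^1$ agree. Given $\mathcal F$, the free coordinates of $x^1$ have the product law $Q_R$. Those of $x^0$ have density

$$\Lambda=\prod_{i\in R_{\rm obs}}\big(1+h_s(Z_i,v_i)/\delta\big)$$

with respect to $Q_R$. Below, norms and projections are taken in $L^2(Q_R)$.

**Lemma B.3.** *For every $r\ge1$,*

$$\mathbb E\|\Lambda^{\le r}-1\|^2\le(n+B)^r(1-\delta/2)^B .$$

*Proof.* Expand $\Lambda=\sum_{I\subseteq R_{\rm obs}}\Lambda_I$, where $\Lambda_I=\prod_{i\in I}h_s(Z_i,v_i)/\delta$. For $A\subseteq R_{\rm bit}$, let $\chi_A(s)$ be the product of the bits in $A$. Since $h_s$ has $\nu$-mean zero, the Hoeffding component of $\Lambda$ on $A\cup I$ is $\chi_A\,\mathbb E_s[\chi_A\Lambda_I]$, where $\mathbb E_s$ averages over the free bits.

The components with $I=\emptyset$ sum to $1$. For $I\ne\emptyset$, the squared norm of the component is

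$$\mathbb E_{s,s'}\Big[\chi_A(s)\chi_A(s')\prod_{i\in I}\delta^{-2}\big\langle h_s(Z_i,\cdot),h_{s'}(Z_i,\cdot)\big\rangle_{L^2(\nu)}\Big],$$

where $s$ and $s'$ have independent free bits and share the others.

Integrate over the $Z_i$, which are independent of each other and of $(R,x^1)$. By (6), the pairs $s\ne s'$ contribute zero. For $s=s'$ the integrand is at most one, because $|h_s|\le\delta$. The expected squared norm is therefore at most $\mathbb E\,2^{-|R_{\rm bit}|}=(1-\delta/2)^B$. There are at most $(n+B)^r$ nonempty sets of at most $r$ coordinates. ∎

### B.4 Proof of Theorem 4.2

**Part (a).** Take

$$\delta=\min\Big\{1,\sqrt{\log(n+B)/B}\Big\}.$$

Then $\delta\ge1/(2B)\ge5a$ by (5). This choice does not depend on $T$ or $k$.

Put $\eta_0=\delta^{\lambda_k/3}$. We may assume that $\delta\le1/(4k)$ and $\eta_0\le1/2$, since otherwise a large $C_k$ makes $\eta\ge1$. As $\delta B=\log(n+B)/\delta$, Lemma B.3 gives

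$$\mathbb E\|\Lambda^{\le2k}\|^2\le1+(n+B)^{2k-1/(2\delta)}\le2. \tag{7}$$

Let $\mu$ and $\varsigma^2$ be the mean and variance of $T(x^1)$ given $\mathcal F$. Apply Lemma B.2 conditionally on $\mathcal G$, with $\gamma=\eta_0^{3/2}$. The event $\mathcal E=\{\varsigma^2\le\eta_0^3\mu^2\}$ belongs to $\mathcal F$ and satisfies $\mathbb P(\mathcal E^c)\le C_k\eta_0$.

The function $(T-\mu)^2$ has degree $2k$ in the free coordinates. By the Cauchy–Schwarz inequality and (2),

$$\mathbb E\big[(T(x^0)-\mu)^2\mid\mathcal F\big]=\big\langle(T-\mu)^2,\Lambda^{\le2k}\big\rangle\le45^{k/2}\,\varsigma^2\,\|\Lambda^{\le2k}\| .$$

On $\mathcal E$, Markov's inequality now gives

$$\mathbb P\big(|T(x^1)-\mu|>\eta_0|\mu|\;\big|\;\mathcal F\big)\le\eta_0,$$

$$\mathbb P\big(|T(x^0)-\mu|>\eta_0|\mu|\;\big|\;\mathcal F\big)\le45^{k/2}\eta_0\|\Lambda^{\le2k}\| .$$

If $\mu=0$ on $\mathcal E$, then $\varsigma=0$ and both probabilities vanish.

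Take expectations and use (7). Except with probability $C_k\eta_0$, both $T(x^0)$ and $T(x^1)$ lie within $\eta_0|\mu|$ of $\mu$. In that case

$$|T(x^0)-T(x^1)|\le2\eta_0|\mu|\le4\eta_0|T(x^1)| .$$

This proves (a) with $c_k=\lambda_k/6$.

**Part (b).** The claim involves only the marginal laws of the two samples, so we may take $\delta=1$. Then $\mathcal F=\mathcal G$ and

$$\big|\mathbb E[T(x^0)-T(x^1)\mid\mathcal G]\big|=\big|\langle T-\mu,\Lambda^{\le k}-1\rangle\big|\le\varsigma\,\|\Lambda^{\le k}-1\| .$$

Apply the Cauchy–Schwarz inequality, Lemma B.3, and $\mathbb E\varsigma^2\le\mathrm{Var}\,T(\mathcal D^1)$. ∎

### B.5 Proof of Corollary 4.3

We may assume $\eta<1$. Then $|T(\mathcal D^0)-T(\mathcal D^1)|\le\eta|T(\mathcal D^1)|$ implies that the two values have the same sign, including when $T(\mathcal D^1)=0$. By Theorem 4.2(a), all $J$ signs agree except with probability $J\eta$. Hence $\mathbb E|p(\mathcal D^0)-p(\mathcal D^1)|\le J\eta$.

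By Markov's inequality, the two p-values differ by more than $\sqrt{J\eta}$ with probability at most $\sqrt{J\eta}$. This proves the inequality with averages over $s$, which implies the stated form. ∎

## Appendix C. Proof of Theorem 4.4

**Unrestricted tests.** Theorem 4.1 gives $N(\epsilon,D)\le C\epsilon^{-2}$. For the lower bound, take $Z=0$ and let $X,Y$ be fair signs with correlation $\epsilon$ or $0$. The Kullback–Leibler divergence between the two samples is at most $n\epsilon^2$. Pinsker's inequality requires $0.9\le\sqrt{n\epsilon^2/2}$, so $n\ge\epsilon^{-2}$.

**Lower bound for type $(k,J)$.** By Corollary 4.3, power $0.95$ at level $0.05$ requires $\eta\ge1/(5J)$. That is,

$$\log(n+B)\ge(5JC_k)^{-1/c_k}B .$$

We have $B\ge H/160\ge\log(1+m)/160$, so $B$ is large for small $\epsilon$, uniformly in $D$. It follows that $n\ge e^{cH}$.

**Upper bound: a fixed subspace.** Constants now depend only on $\beta$. Let $\gamma=\sqrt\epsilon/40$. For a function $f$, write $\mathbf f=(f(Z_i))_{i\le n}$. We construct an orthogonal projection $\Pi$ of $\mathbb R^n$, depending only on the $Z_i$ and of rank at most $r\le e^{CH}$, such that

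$$\|(I-\Pi)\mathbf f\|\le2\gamma\sqrt n\qquad\text{for every regression function }f\text{ of the model}. \tag{8}$$

We use two classical facts (DeVore & Lorentz, 1993).

- **Jackson's theorem.** For $\ell\ge\beta$, every link is within $C\ell^{-\beta}$ of a polynomial of degree at most $\ell$, uniformly on $[-1,1]$.
- **Bernstein's growth inequality.** On the complex unit circle, a polynomial $q$ of degree at most $\ell$ is bounded by $(1+\sqrt2)^\ell\max_{[-1,1]}|q|$.

Choose $\ell\le Cm$ so that every link has a $\gamma$-approximation $q(t)=\sum_{j\le\ell}q_jt^j$. Then $|q|\le2$ on $[-1,1]$, and Parseval's identity gives $\sum_jq_j^2\le4\cdot9^\ell$.

If $D\le m$, let $\Pi$ project onto the evaluations of all polynomials of degree at most $\ell$ in $z$. Then (8) holds, and we may take $r=\binom{\ell+D}D\le(e(1+\ell/D))^D$. This is at most $e^{CH}$ because $H\ge D\log2$.

If $D>m$, then $H\ge m\log2$. Let $\phi(z)=(z^{\otimes j})_{0\le j\le\ell}$. We have $q(\langle w,z\rangle)=\langle b,\phi(z)\rangle$, where $b=(q_jw^{\otimes j})_j$ and $\|b\|^2\le4\cdot9^\ell$. Let $\Pi$ project onto the leading

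$$r=\lceil4\cdot9^\ell(\ell+1)/\gamma^2\rceil$$

eigenvectors of the Gram matrix of the $\phi(Z_i)$, or onto $\mathbb R^n$ if $r\ge n$. This matrix has trace at most $n(\ell+1)$, so each remaining eigenvalue is at most $n(\ell+1)/r$. The residual of $(q(\langle w,Z_i\rangle))_i$ therefore has squared norm at most $n\gamma^2$. Thus (8) holds, and $\log r\le Cm\le C'H$.

**Upper bound: the test.** The statistic $T=\mathbf X^\top(I-\Pi)\mathbf Y/n$ has order 2. Write $\mathbf X=\mathbf f+\mathbf e$ and $\mathbf Y=\mathbf g+\mathbf e'$. Given the $Z_i$, each noise vector has independent centered entries of variance at most one. We have

$$nT=\mathbf e^\top\mathbf e'-\mathbf e^\top\Pi\mathbf e'+\mathbf f^\top(I-\Pi)\mathbf e'+\mathbf e^\top(I-\Pi)\mathbf g+\mathbf f^\top(I-\Pi)\mathbf g .$$

The first term has mean $n\theta$ and variance at most $4n$. The second has expected absolute value at most $r$, and the next two at most $\sqrt n$ each. By (8), the last is at most $4\gamma^2n$ in absolute value. Hence

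$$\mathbb E|T-\theta|\le\frac4{\sqrt n}+\frac rn+\frac\epsilon{400}.$$

This is at most $\epsilon/40$ once $n\ge C(\epsilon^{-2}+r/\epsilon)$. By Markov's inequality, the test that rejects when $|T|\ge\epsilon/2$ then has level $0.05$ and power at least $0.95$. It has type $(2,1)$. Finally, $\log(1/\epsilon)=2\beta\log m\le2\beta H$, so the required sample size is at most $e^{CH}$. ∎
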